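# A Short Proof of Asymptotic Normality in Latent Convex Objectives with Stream Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHADE estimator of Chauhan, Vlatakis-Gkaragkounis and Jordan averages two preconditioned gradient trajectories, run on alternating batches of a φ-mixing stream. We give a short proof of its central limit theorem. The rate conditions of that theorem make the mixing coefficients between the batches of each trajectory summable, so all late batches can be made independent at once, at an arbitrarily small cost in total variation. What remains is one descent inequality, one summation by parts, and the classical central limit theorem. The argument also gives consistency and bootstrap validity. It needs only second moments and allows a wider range of batch sizes. We also correct a factor of four in the published covariance.

## 1. Introduction

Averaged stochastic gradient descent is asymptotically normal for regular convex losses and independent data [14]. Liu, Chen and Shang [11] extended this to φ-mixing data by running two trajectories on alternating batches of growing size. Chauhan, Vlatakis-Gkaragkounis and Jordan [6] combined that design with the preconditioner of Sakos et al. [15], to treat losses that are strongly convex only after a change of variables. Their main result [6, Theorem 3] is a central limit theorem for the resulting estimator, SHADE.

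Both analyses carry the bias caused by dependence through the recursion. The proof in [6], the only one we know for SHADE, uses conditional moment bounds for mixing variables, Yokoyama's inequality, a template inequality from [15], and the Robbins–Siegmund theorem. It then unrolls the recursion into matrix products and imports the expansion of the leading term from [11]. This raises a question:

*Can the dependence be removed before the algorithm is analyzed?*

**Our Results & Techniques.** It can. The hypotheses of [6] imply $\sum_t\phi(B_t)<\infty$, where $B_t$ is the batch size. Making all batches of one trajectory independent after time $n$ therefore changes the law of the entire trajectory by an amount that tends to zero with $n$ (Lemma A.2). Under the new law the gradients are unbiased from time $n$ on, and three short steps finish the proof.

1. A descent inequality for the loss gives the mean-square rate of the iterates.
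2. Summation by parts reduces the average to a sum of gradients at the optimum.
3. Lemma A.2, used again, reduces that sum to one with independent terms.

None of the tools listed above is needed. Beyond elementary analysis and probability, we quote only Ibragimov's covariance inequality and the central limit theorem for bounded independent summands.

The ingredients have precedents. Comparing separated blocks with independent ones is classical [7, 17]. It motivated the design in [11], and Bresler et al. [4] used such a coupling for finite-horizon error bounds with Markov data. Step 1 is the usual Polyak–Łojasiewicz argument [10]. Step 2 follows Moulines and Bach [12]; see [8] for growing batches and [1] for preconditioning with independent data. Step 3 is Bernstein's blocking method [2], and general results of its kind appear in [13]. For the bootstrap we use Hoeffding's device of two independent copies [9, 5]. Our contribution is to apply the block comparison over the infinite horizon, separately to each trajectory and to the leading term, so that these elementary arguments suffice.

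## 2. Problem setup and preliminaries

Let $(\omega_s)_{s\ge1}$ be stationary and let $\Theta\subseteq\mathbb R^d$ be convex. The target is a minimizer $\theta^*$, interior to $\Theta$, of the risk $\ell(\theta)=\mathbb E L(\theta;\omega)$.

**Definition 1 (Latent Convex Function).** *The risk is latent convex if $\ell=f\circ\chi$, where:*

1. *$\chi:\Theta\to\mathbb R^d$ is injective, and its Jacobian $\mathbf J$ is Lipschitz with singular values in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$;*
2. *$f$ is $\mu$-strongly convex with Lipschitz gradient on the convex set $\mathcal X=\operatorname{cl}\chi(\Theta)$.*

The two dimensions are equal in [6] as well, since $\chi$ is there injective with $\mathbf J\mathbf J^\top$ invertible. Put $x^*=\chi(\theta^*)$.

**Assumptions (Loss Function).** *The risk is latent convex. The loss is differentiable in $\theta$, with $\sup_\theta|\nabla L(\theta;\omega)|\le M(\omega)$ and $\mathbb EM^2<\infty$. At the optimum:*

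- **(R1)** $\mathbb E|\nabla L(\theta;\omega)-\nabla L(\theta^*;\omega)|^2\to0$ *as* $\theta\to\theta^*$;
- **(R2)** $\nabla f(x)=\nabla^2f(x^*)(x-x^*)+O(|x-x^*|^2)$.

Conditions (R1) and (R2) spell out smoothness that [6] leaves implicit. The first is weaker than the Lipschitz smoothness of $L$ required by the template inequality that [6] imports [15, Assumption 1]. The second is equation (C.3) of [6]. Section 5 shows that the theorem is false if either is dropped.

**Notation.** For a finite index set $\Omega$ and a function $\eta$ of one observation, $\eta(\Omega)=|\Omega|^{-1}\sum_{s\in\Omega}\eta(\omega_s)$. The latent gradient at the optimum is $\xi(\omega)=\mathbf J(\theta^*)^{-\top}\nabla L(\theta^*;\omega)$, which has mean zero. Set

$$r(k)=\mathbb E[\xi(\omega_{1+k})\xi(\omega_1)^\top],\qquad \Gamma=r(0)+\sum_{k\ge1}\big(r(k)+r(k)^\top\big),\qquad H=\nabla^2f(x^*)\mathbf J(\theta^*).$$

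Positive constants $c,C$ may change from line to line.

## 3. Estimation in latent objectives

Cut the time indices into consecutive intervals $\Omega_1^a,\Omega_1^b,\Omega_2^a,\Omega_2^b,\dots$ with $|\Omega_t^a|=|\Omega_t^b|=B_t$. Let $\mathbf P=(\mathbf J^\top\mathbf J)^{-1}$. From fixed starting points, run

$$\theta_t^k=\theta_{t-1}^k-\gamma_tU_t\,\mathbf P(\theta_{t-1}^k)\nabla L(\theta_{t-1}^k;\Omega_t^k),\qquad k\in\{a,b\}.\tag{PHGD}$$

With $U_t\equiv1$, the estimator is

$$\hat\theta_T=\frac1{2T}\sum_{t=1}^T(\theta_t^a+\theta_t^b).\tag{SHADE}$$

Its bootstrap version $\hat\theta_T^\bullet$ uses i.i.d. weights $U_t$ of mean one and variance one, independent of the data. The scheme has no projection. As in [6], the iterates are understood to stay in $\Theta$ almost surely, since otherwise the estimator is undefined.

## 4. Main results

**4.1 Correlated Data Streams.** The mixing coefficient $\phi(k)$ is the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over $s\ge1$, events $E\in\sigma(\omega_1,\dots,\omega_s)$ of positive probability, and $F\in\sigma(\omega_{s+k},\omega_{s+k+1},\dots)$.

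**Descent Parameters.** *We assume:*

- $\gamma_t=(\gamma_0+t)^{-\rho}$ *with* $\rho\in(1/2,1)$;
- $B_t=\lceil t^\alpha\rceil$ *with* $\alpha\in(0,1)$;
- $\phi(k)=O(k^{-\beta})$ *with* $\beta>2$ *and* $\alpha\beta>1$.

These conditions are weaker than those of [6]. That paper requires $\mathbb EM^p<\infty$ and $\alpha\beta(1/2-1/p)=\rho$ for some $p>2$, which gives $\alpha\beta>2\rho>1$. Its Assumption A.2 further requires $\alpha<\min\{2\rho-1,1-\rho\}$, and hence $\alpha<1/3$. The same restriction appears in [11, Assumption A4]. We do not need it.

**4.2 Asymptotic Behavior.** The assumptions above are in force throughout. Write

$$\tau_T=\Big(\sum_{t=1}^TB_t^{-1}\Big)^{1/2}\asymp T^{(1-\alpha)/2},\qquad \Sigma=\tfrac12H^{-1}\Gamma H^{-\top}.$$

**Theorem 2 (Consistency).** *$\hat\theta_T\to\theta^*$ almost surely.*

**Theorem 3 (Asymptotic Normality of SHADE).**

$$\frac T{\tau_T}(\hat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma).$$

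The statement in [6] has $2r(0)+4\sum_{k\ge1}r(k)$ in place of $\Gamma/2$, where we read $r$ as in the proof of Lemma C.5 there. After symmetrization, that matrix is $2\Gamma$. It is the covariance belonging to the *sum* of the two trajectories. The factor $1/2$ in (SHADE) divides it by four, a step omitted after equation (C.12) of [6].

**Theorem 4 (Bootstrap Normality).** *The conditional law of $(T/\tau_T)(\hat\theta_T^\bullet-\hat\theta_T)$ given the data converges weakly to $\mathcal N(0,\Sigma)$, in probability.*

## 5. Examples

These examples show that (R1) and (R2) cannot be omitted. They play no part in the proofs. In both, $\Theta=(-1,1)$, $\chi$ is the identity, $\theta^*=0$, $\gamma_0\ge0$, and the data are i.i.d. The losses are differentiable with bounded gradient. The iterates stay in $\Theta$, because each is a convex combination of its predecessor and a point of $[-3/4,3/4]$.

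**Without (R1).** Let $\omega$ be uniform on $[0,2\pi]$, and let

$$L(\theta;\omega)=\tfrac12\theta^2+\tfrac13\theta^2\sin(1/\theta+\omega),\qquad L(0;\omega)=0.$$

Then $\nabla L(0;\omega)=0$, so $\Sigma=0$. For $\theta\ne0$, the gradient has the same law as $\theta+\frac13\sqrt{1+4\theta^2}\cos\omega$, which is the gradient of a loss satisfying our assumptions. From nonzero starting points the iterates almost surely avoid $0$, so the two losses generate the same law. Theorem 3 for the second loss shows that the limit is $\mathcal N(0,1/36)$, rather than $\mathcal N(0,0)$.

**Without (R2).** Choose $\lambda\in(0,1)$ with $q:=1-(1+\lambda)(\rho+\alpha)/2>(1-\alpha)/2$. Let $\omega=\pm1/2$ with equal probability, start at $0$, and take

$$L(\theta;\omega)=f(\theta)-\omega\theta,\qquad f'(\theta)=\theta+\tfrac14|\theta|^{1+\lambda}.$$

Here $f''$ is continuous and lies in $[1/2,3/2]$. Our proof uses (R2) only to bound the term $R_2$ in Lemma C.1. Keeping that term gives

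$$T\hat\theta_T=-\tfrac18\sum_{t<T}\big(|\theta_t^a|^{1+\lambda}+|\theta_t^b|^{1+\lambda}\big)+O_P(\tau_T).$$

Let $y_0=0$ and $y_t=(1-\gamma_t)y_{t-1}+\gamma_tB_t^{-1}\sum_{s\in\Omega_t^a}\omega_s$. By induction $\theta_t^a\le y_t$, so the sum above is at least $N_T=\sum_{t<T}\max(-y_t,0)^{1+\lambda}$.

Each $y_t$ is a weighted sum of independent signs. Its variance is of order $t^{-\rho-\alpha}$, by the induction of Lemma B.2 run in both directions. Symmetry and the inequalities of Khintchine and Minkowski give $\mathbb EN_T\asymp\|N_T\|_2\asymp T^q$. By the Paley–Zygmund inequality, $N_T\ge cT^q$ with probability bounded away from zero. Hence $T\hat\theta_T/\tau_T$ is not tight.

## 6. Conclusion

Under the rate conditions of SHADE, each trajectory can be analyzed as if its late batches were independent. Only the dependence within batches then matters, and it produces the long-run covariance $\Gamma$. Since no bias has to be tracked, the higher moments and the restriction $\alpha<1/3$ are unnecessary.

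## Appendix A. Background

We quote two textbook facts.

- **Ibragimov's inequality** [3, §20, Lemma 1]. If square-integrable real variables $X$ and $Y$ are functions of $(\omega_j)_{j\le s}$ and $(\omega_j)_{j\ge s+k}$ respectively, then $|\operatorname{Cov}(X,Y)|\le2\phi(k)^{1/2}\|X\|_2\|Y\|_2$.
- **Lindeberg's theorem, bounded case** [16, Proposition 2.27]. Let $V_t$ be independent, centered, uniformly bounded random vectors. If $\tau_T\to\infty$ and $\tau_T^{-2}\sum_{t\le T}\operatorname{Cov}V_t\to V$, then $\tau_T^{-1}\sum_{t\le T}V_t\xrightarrow{d}\mathcal N(0,V)$.

### A.1. Moment inequality

**Lemma A.1.** *For a centered, square-integrable vector function $\eta$ and finitely many reals $a_s$,*

$$\mathbb E\Big|\sum_sa_s\eta(\omega_s)\Big|^2\le K\,\mathbb E|\eta|^2\sum_sa_s^2,\qquad K=1+4\sum_{k\ge1}\phi(k)^{1/2}<\infty.$$

*The series defining $\Gamma$ converges absolutely, $\Gamma$ depends continuously on the centered function $\xi\in L^2$, and $m^{-1}\operatorname{Cov}\big(\sum_{s\le m}\xi(\omega_s)\big)\to\Gamma$.*

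**Proof.** Expand the square, apply Ibragimov's inequality to each coordinate, and use $2|a_sa_{s+k}|\le a_s^2+a_{s+k}^2$. The normalized covariance equals $r(0)+\sum_{1\le k<m}(1-k/m)(r(k)+r(k)^\top)$. Since $\|r(k)\|\le2\phi(k)^{1/2}\mathbb E|\xi|^2$, the remaining claims follow by dominated convergence. ∎

### A.2. Removing the dependence

**Lemma A.2 (Decoupling).** *Let $I_1,I_2,\dots$ be finite intervals whose distances $d_t=\min I_t-\max I_{t-1}\ge1$ satisfy $\sum_t\phi(d_t)<\infty$. Put $Z_t=(\omega_s)_{s\in I_t}$, let $\mathbb P$ be the law of $(Z_t)_{t\ge1}$, and let*

$$\mathbb Q_n=\operatorname{Law}(Z_1,\dots,Z_n)\otimes\bigotimes_{t>n}\operatorname{Law}(Z_t).$$

*Then $\sup_E|\mathbb P(E)-\mathbb Q_n(E)|\le\sum_{t>n}\phi(d_t)$, which tends to zero.*

**Proof.** Compare $\operatorname{Law}(Z_1,\dots,Z_t)$ with $\operatorname{Law}(Z_1,\dots,Z_{t-1})\otimes\operatorname{Law}(Z_t)$. A finite union of rectangles can be written as $\bigcup_jE_j\times F_j$ with the $E_j$ disjoint. On such a set the two laws differ by at most $\sum_j\mathbb P(E_j)\phi(d_t)\le\phi(d_t)$. The monotone class theorem extends this bound to all measurable sets. By Fubini's theorem, $|\mathbb Q_t(E)-\mathbb Q_{t-1}(E)|\le\phi(d_t)$ for every $E$.

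If $E$ depends only on $Z_1,\dots,Z_T$, then $\mathbb P(E)=\mathbb Q_T(E)$, and the claim follows by telescoping. The monotone class theorem then gives it for all $E$. ∎

The bound is unchanged if an independent sequence of weights is adjoined to both laws. Letting $n\to\infty$ gives the form in which we use the lemma:

> A sequence of functions of the blocks and weights that tends to zero almost surely, tends to zero in probability, or converges to a fixed law under every $\mathbb Q_n$ does the same under $\mathbb P$.

In particular, constants in estimates under $\mathbb Q_n$ may depend on $n$.

## Appendix B. Proofs of asymptotic consistency

We first record the consequences of latent convexity, and then derive a mean-square rate. Translate so that $\theta^*=0$ and $\ell(0)=0$. Define

$$g(\theta;\omega)=\mathbf P(\theta)\nabla L(\theta;\omega),\qquad h(\theta)=\mathbb Eg(\theta;\omega)=\mathbf J(\theta)^{-1}\nabla f(\chi(\theta)),\qquad A=\mathbf J(0)^{-1}H.$$

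The envelope $M$ justifies differentiating under the expectation.

### B.1. Latent geometry

**Lemma B.1.** *The set $\Theta$ is bounded, $\nabla\ell$ is Lipschitz, and on $\Theta$:*

1. $|\theta|^2+|\nabla\ell(\theta)|^2+|h(\theta)|^2\le C\ell(\theta)$;
2. $\langle\nabla\ell(\theta),h(\theta)\rangle\ge2\mu\,\ell(\theta)$;
3. $|h(\theta)-A\theta|\le C|\theta|^2$.

**Proof.** As $0$ is an interior minimizer, $\nabla f(x^*)=0$. Thus $\mu|\chi(\theta)-x^*|\le|\nabla f(\chi(\theta))|\le\mathbb EM/\sigma_{\min}$, and $\chi(\Theta)$ is bounded. Since $\chi$ is injective and $|\det\mathbf J|\ge\sigma_{\min}^d$, the set $\Theta$ has finite volume. A convex set with an interior point and finite volume is bounded.

The maps $\nabla\ell=\mathbf J^\top(\nabla f\circ\chi)$ and $h$ are products of bounded Lipschitz maps, so they are Lipschitz. Both vanish at $0$. Next, $|\theta|\le C|\chi(\theta)-x^*|$. When $\chi(\theta)$ is near $x^*$ this follows from injectivity and the inverse function theorem, and otherwise from boundedness of $\Theta$. Since $\ell(\theta)\ge\frac\mu2|\chi(\theta)-x^*|^2$, part 1 follows.

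With $x=\chi(\theta)$, the left side of part 2 is $|\nabla f(x)|^2$. Strong convexity gives

$$\ell(\theta)=f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle-\tfrac\mu2|x-x^*|^2\le|\nabla f(x)|^2/(2\mu).$$

For part 3, multiply $\mathbf J(\theta)^{-1}=\mathbf J(0)^{-1}+O(|\theta|)$ by $\nabla f(\chi(\theta))=H\theta+O(|\theta|^2)$, which follows from (R2). ∎

### B.2. Mean-square rate and consistency

Fix one trajectory and drop its superscript. Allow either choice of weights $U_t$, and put $g_t=U_t\,g(\theta_{t-1};\Omega_t)$. To define the recursion for every possible input, set

$$\theta_t=\begin{cases}\theta_{t-1}-\gamma_tg_t&\text{if this point lies in }\Theta,\\0&\text{otherwise.}\end{cases}\tag{B.1}$$

Under the true law, the second case almost surely never occurs.

The batches $\Omega_{t-1}$ and $\Omega_t$ are at distance at least $B_{t-1}$, and $\sum_t\phi(B_t)<\infty$ because $\alpha\beta>1$. So Lemma A.2 applies with $I_t=\Omega_t$. Under $\mathbb Q_n$, for $t>n$, the pair $(U_t,Z_t)$ has its original law and is independent of the earlier pairs. Write $\mathbb E_{t-1}$ for expectation given those pairs.

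**Lemma B.2.** *Under each $\mathbb Q_n$, $\mathbb E|\theta_t|^2=O(t^{-\rho-\alpha})$.*

**Proof.** For $t>n$, Lemmas A.1 and B.1 give

$$\mathbb E_{t-1}g_t=h(\theta_{t-1}),\qquad \mathbb E_{t-1}|g_t|^2\le C\big(\ell(\theta_{t-1})+B_t^{-1}\big).$$

Choose a Lipschitz constant $\Lambda$ for $\nabla\ell$ so large that $|\nabla\ell|^2\le4\Lambda\ell$. Then

$$\ell(\theta_t)\le\ell(\theta_{t-1})-\gamma_t\langle\nabla\ell(\theta_{t-1}),g_t\rangle+\Lambda\gamma_t^2|g_t|^2.$$

In the first case of (B.1) this is Taylor's inequality. In the second, the left side is zero and the right side is nonnegative by the choice of $\Lambda$.

Put $u_t=\mathbb E\ell(\theta_t)$ and $a_t=t^{-\rho-\alpha}$. Taking expectations and using Lemma B.1(2), we get for large $t$

$$u_t\le(1-2\mu\gamma_t+C\gamma_t^2)u_{t-1}+C\gamma_t^2/B_t\le(1-\mu\gamma_t)u_{t-1}+C_1\gamma_ta_t.$$

Since $a_{t-1}/a_t=1+O(1/t)=1+o(\gamma_t)$, we also have $0\le(1-\mu\gamma_t)a_{t-1}\le(1-\mu\gamma_t/2)a_t$ for large $t$. Induction gives $u_t\le C_2a_t$, for any $C_2\ge2C_1/\mu$ large enough to start it. Lemma B.1(1) finishes the proof. ∎

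**Proof of Theorem 2.** Under $\mathbb Q_n$, Lemma B.2 gives $\mathbb E\sum_t|\theta_t|/t<\infty$. By Kronecker's lemma, $T^{-1}\sum_{t\le T}|\theta_t|\to0$ almost surely. Lemma A.2 transfers this to $\mathbb P$, for each trajectory. ∎

## Appendix C. Proofs of asymptotic normality

Lemma C.1 replaces the iterates by gradients at the optimum. Lemma C.2 finds the limit law of those gradients. Both allow weights, so they cover the bootstrap too.

### C.1. Asymptotic normality

**Lemma C.1 (Linearization).** *For each trajectory, under $\mathbb P$,*

$$\sum_{t\le T}\theta_t=-H^{-1}\sum_{t\le T}U_t\,\xi(\Omega_t)+o_P(\tau_T).$$

**Proof.** Define

$$\delta_t=h(\theta_{t-1})-A\theta_{t-1},\qquad \varepsilon_t=g_t-U_t\,g(0;\Omega_t)-h(\theta_{t-1}).$$

Under $\mathbb P$ we have $g_t=(\theta_{t-1}-\theta_t)/\gamma_t$, so

$$A\sum_{t\le T}\theta_{t-1}+\sum_{t\le T}U_t\,g(0;\Omega_t)=\underbrace{\sum_{t\le T}\frac{\theta_{t-1}-\theta_t}{\gamma_t}}_{R_1}-\underbrace{\sum_{t\le T}\delta_t}_{R_2}-\underbrace{\sum_{t\le T}\varepsilon_t}_{R_3}.$$

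Now $A^{-1}g(0;\cdot)=H^{-1}\xi$, and replacing $\theta_{t-1}$ by $\theta_t$ on the left changes the sum by a bounded amount. By Lemma A.2, it suffices to show that each $R_j$ is $o_P(\tau_T)$ under each $\mathbb Q_n$, where Lemma B.2 is available. Note that $\sum_{t\le T}t^{q-1}=o(\tau_T)$ whenever $q<(1-\alpha)/2$.

*The term $R_1$.* Summation by parts gives

$$R_1=\frac{\theta_0}{\gamma_1}-\frac{\theta_T}{\gamma_T}+\sum_{1\le t<T}\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\theta_t.$$

The bracket is $O(t^{\rho-1})$. Since $\rho<1$,

$$\mathbb E|R_1|\le C\Big(1+T^{(\rho-\alpha)/2}+\sum_{t\le T}t^{(\rho-\alpha)/2-1}\Big)=o(\tau_T).$$

*The term $R_2$.* By Lemma B.1(3) and $\rho>1/2$, we have $\mathbb E|R_2|\le C\sum_{t\le T}t^{-\rho-\alpha}=o(\tau_T)$.

*The term $R_3$.* The function $v(\theta)=\mathbb E|g(\theta;\omega)-g(0;\omega)|^2$ is bounded, and tends to zero at $0$ by (R1). As $\theta_t\to0$ in probability, $\mathbb Ev(\theta_t)\to0$. For $t>n$ the $\varepsilon_t$ are martingale differences. Lemma A.1, applied conditionally to $g(\theta_{t-1};\cdot)-g(0;\cdot)-h(\theta_{t-1})$, gives

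$$\mathbb E|\varepsilon_t|^2\le\mathbb EU_1^2\,\Big(\mathbb E|h(\theta_{t-1})|^2+\frac K{B_t}\mathbb Ev(\theta_{t-1})\Big)=o(B_t^{-1}).$$

By orthogonality, $\mathbb E|\sum_{n<t\le T}\varepsilon_t|^2=o(\tau_T^2)$. The first $n$ terms are negligible because $\tau_T\to\infty$. ∎

Let $X_t=\xi(\Omega_t^a\cup\Omega_t^b)$, an average over $2B_t$ consecutive observations.

**Lemma C.2.** *If the real variables $W_t$ are i.i.d., square-integrable and independent of the data, then*

$$\tau_T^{-1}\sum_{t\le T}W_tX_t\xrightarrow{d}\mathcal N\big(0,\tfrac12\mathbb E[W_1^2]\,\Gamma\big).$$

**Proof.** Suppose first that $\xi$ and $W_1$ are bounded. Choose $\kappa\in(1/\beta,\alpha)$ and put $m_t=\lceil t^\kappa\rceil\le B_t$. Obtain $Y_t$ from $X_t$ by deleting its first $m_t$ summands, keeping the factor $1/(2B_t)$. Lemma A.1, applied given the weights, shows that

$$\mathbb E\Big|\sum_{t\le T}W_t(X_t-Y_t)\Big|^2\le C\sum_{t\le T}\frac{m_t}{B_t^2}=o(\tau_T^2).$$

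The same lemma gives $B_t\operatorname{Cov}Y_t\to\Gamma/2$. Hence $\tau_T^{-2}\sum_{t\le T}\operatorname{Cov}(W_tY_t)\to\frac12\mathbb E[W_1^2]\Gamma$.

Since $\sum_t\phi(m_t)<\infty$, Lemma A.2 applies to the shortened intervals. Under each resulting $\mathbb Q_n$, the vectors $W_tY_t$ with $t>n$ are independent, centered and uniformly bounded, and they keep their marginal laws. Lindeberg's theorem gives the stated limit under $\mathbb Q_n$, and therefore under $\mathbb P$.

In general, approximate $\xi$ in $L^2$ by a bounded centered function $\tilde\xi$, and $W_t$ by a truncation $\tilde W_t$. By Lemma A.1, the normalized sum changes in $L^2$ by at most $C(\|\xi-\tilde\xi\|_2+\|W_1-\tilde W_1\|_2)$, uniformly in $T$. By the same lemma, the limiting covariances converge as these errors tend to zero. The claim follows. ∎

**Proof of Theorem 3.** Averaging Lemma C.1 over the two trajectories gives

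$$\frac1{2\tau_T}\sum_{t\le T}(\theta_t^a+\theta_t^b)=-H^{-1}\tau_T^{-1}\sum_{t\le T}U_tX_t+o_P(1).\tag{C.1}$$

Both expansions hold under $\mathbb P$, so no independence between the trajectories is needed. Take $U_t\equiv1$ and apply Lemma C.2 with $W_t\equiv1$. ∎

### C.2. Bootstrap normality

**Proof of Theorem 4.** Let $D_T=(T/\tau_T)(\hat\theta_T^\bullet-\hat\theta_T)$. Let $D_T'$ be the same statistic computed from the same data and an independent copy $(U_t')$ of the weights. Use (C.1) and Lemma C.2, first with $W_t=U_t-1$ and then with $W_t=U_t-U_t'$. This gives

$$D_T\xrightarrow{d}\mathcal N(0,\Sigma),\qquad D_T-D_T'\xrightarrow{d}\mathcal N(0,2\Sigma).$$

Put $\psi_T(z)=\mathbb E[e^{i\langle z,D_T\rangle}\mid\text{data}]$ and $\psi(z)=e^{-z^\top\Sigma z/2}$. Given the data, $D_T$ and $D_T'$ are i.i.d. Therefore

$$\mathbb E\psi_T(z)\to\psi(z),\qquad \mathbb E|\psi_T(z)|^2=\mathbb Ee^{i\langle z,D_T-D_T'\rangle}\to\psi(z)^2.$$

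So $\psi_T(z)\to\psi(z)$ in $L^2$ for every $z$. For smooth compactly supported $F$, Fourier inversion and dominated convergence now give $\mathbb E[F(D_T)\mid\text{data}]\to\int F\,d\mathcal N(0,\Sigma)$ in $L^1$. A countable family of such functions determines weak convergence to a probability law, which proves the theorem. ∎

**Remark (Unbounded domains).** The global envelope $M$, taken from [6], forces $\Theta$ to be bounded. Theorems 2–4 also hold for unbounded $\Theta$, such as $\mathbb R^d$, if each bounded subset has a square-integrable envelope and the iterates are almost surely bounded. To see this, run (B.1) in $\Theta\cap\{|\theta|<R\}$. The proof of Theorem 2 and the bounds on $R_1,R_2,R_3$ apply to this process unchanged. It agrees with the original at all times, on an event whose probability tends to one as $R\to\infty$.
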